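# Limits of Conflict-Free Self-Triggered Model Predictive Control with Unequal Terminal Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple-loop self-triggered controller of Henriksson et al., each loop reserves an arithmetic progression of network slots. Feasibility is guaranteed when the loops share a terminal period that is at least the number of loops. We study how far this guarantee extends to unequal periods. Each loop has a limit on its sampling interval and may request any waiting time up to its period. Its *availability* is the worst-case fraction of these waiting times that are feasible. If the loops may be initialized in any order, no choice of periods admits more loops, or a larger minimum availability, than a common period. If the designer chooses the order, and the loops form a fixed number of large groups on widely separated time scales, we find the exact asymptotic trade-off: the mean availabilities of the groups can sum to the spare capacity of the network and to no more. Finally, let the limits be sufficiently large and span a ratio $\rho$, with the load bounded by a fixed number below one. The availability that can be guaranteed to every loop then lies between the orders $1/\log\rho$ and $\log\log\rho/\log\rho$.

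## I. Introduction

An industrial wireless network may carry a few fast control loops together with many slow ones. Self-triggered control is attractive on such a network, because each transmission is announced in advance and can be booked. A disturbed loop benefits, however, only if the other loops have left it some slots to choose from. This paper asks how much choice can be guaranteed.

We consider the model predictive controller (MPC) of Henriksson, Quevedo, Peters, Sandberg and Johansson [1]. At each sample, a loop chooses a waiting time and reserves a periodic sequence of slots starting after that wait. The reservation rule [1, Lemma 5] allows each loop its own period, but can leave a loop with no feasible choice. The guarantee in [1, Theorem 4] therefore assumes a common period $p$ and at most $p$ loops. A single loop that must be sampled every $T$ slots then restricts the network to $T$ loops, however slow the others are.

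We keep the algorithm unchanged and optimize over all periods. Each loop may request any waiting time up to its period, and we call the worst-case fraction that is feasible its availability. There are three main results.

1. If the guarantee must hold for every initialization order, the common period is optimal. In particular, no periods support more than $T$ loops (Theorem 1).
2. Loops on widely separated time scales cannot share spare capacity. For any periods and any initial reservations, the mean availabilities of the groups sum to at most the spare capacity, plus an explicit error term (Theorem 2).
3. For a fixed number of large, widely separated groups, this bound is asymptotically attained, with any division among the groups (Theorem 3). It suffices to choose suitable periods and initialize a few designated loops first. A second construction gives a guarantee to every single loop (Theorem 4). Both require $T$ to be large.

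Scheduling with upper limits on the time between transmissions is known as the pinwheel problem [2]. Kawamura [3] proved that a load of at most $5/6$ is always schedulable, and exactly periodic schedules are constructed in [4], [5]. In these works the scheduler chooses the offsets. In [1] the process states choose them, and may change them at every sample. Recent work on adaptive traffic, such as [6], [7], develops other schedulers. We know of no earlier bounds on what the rule of [1] can guarantee with unequal periods.

Three earlier ideas enter the proofs. Theorem 1 rests on a tiling lemma whose basic form follows from Chung's pebbling theorem [8], which she used to reprove a result of Lemke and Kleitman [9]. Our proof adapts her induction and also identifies the extremal case. Theorem 2 uses local resampling of a random configuration, in the spirit of the occupancy method [10]. The constructions use coprime factors to force tasks into separate residue classes. That device appears in the hardness reduction of Mok et al. [11], as presented and extended by Kleinberg and Mishra [12].

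Section II defines the model. Section III treats arbitrary initialization orders. Section IV gives the bound for all designs, and Section V gives the constructions. An example and conclusions follow in Sections VI and VII.

## II. Self-Triggered Reservation Architecture

There are $s$ linear processes, and at most one sensor may transmit in each slot. Loop $\ell$ has a terminal period $p_\ell$. When it is sampled at time $k_\ell$, it selects the waiting time

$$
I_\ell(k_\ell)\in\arg\min_{i\in\mathcal I_\ell(k_\ell)}\ \frac{\alpha_\ell}{i}+\|x_\ell(k_\ell)\|^2_{P^{(i)}_\ell}. \tag{1}
$$

Here $\alpha_\ell>0$. The second term is the least infinite-horizon quadratic cost, with weights $Q_\ell,R_\ell>0$, when the input is held for $i$ steps and then changed every $p_\ell$ steps.

The loop reserves the slots $k_\ell+I_\ell(k_\ell)+np_\ell$, $n\ge0$. Two such progressions intersect exactly when the residue classes containing them intersect. We therefore identify the reservation with a residue class $S_\ell$ modulo $p_\ell$. The rule of [1, Lemma 5] becomes

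$$
\mathcal I_\ell(k_\ell)=\{i\in\mathcal I^0_\ell:\ (k_\ell+i+p_\ell\mathbb Z)\cap S_q=\emptyset\ \text{ for all }q\ne\ell\}. \tag{2}
$$

At time $0$ the loops make their first choices one after another, each respecting the reservations already made [1, Remark 8].

The following assumption holds throughout. The simulations in [1] use sets $\mathcal I^0_\ell$ of this form.

**Assumption 1.** Each loop has a prescribed integer limit $\gamma_\ell$. Its period satisfies $p_\ell\le\gamma_\ell$, and $\mathcal I^0_\ell=\{1,\dots,p_\ell\}$.

We write

$$
T=\min_\ell\gamma_\ell,\qquad U=\sum_\ell\frac1{\gamma_\ell},
$$

and call $U$ the load and $1-U$ the spare capacity.

**Definition 1.** A *design* consists of the periods and the initialization order. A *run* is any sequence of choices permitted by (2). A design is *non-blocking* if no run encounters an empty feasible set. The *availability* $\phi_\ell$ is then the least value of $|\mathcal I_\ell(k_\ell)|/p_\ell$ over all runs and all sampling instants of loop $\ell$. For other designs we set $\phi_\ell=0$.

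A loop can always keep its reservation by choosing $i=p_\ell$, so blocking can occur only at time $0$. Availability concerns all times. If $\phi_\ell=1/p_\ell$, the other loops can force loop $\ell$ to sample periodically. A common period $p\ge s$ gives $\phi_\ell=1-(s-1)/p$.

Allowing all runs is not conservative, even for the noisy integrator with $R=0.1$ that is simulated in [1].

**Lemma 1.** Let every process be $x_\ell(k+1)=x_\ell(k)+u_\ell(k)+\omega_\ell(k)$, with $Q_\ell=1$ and $0<R_\ell\le1/6$. Let the initial states and disturbances be independent nondegenerate Gaussian variables. Then, for every design, each finite initial part of a run has positive probability under (1).

*Proof:* See Appendix A.

**Remark 1.** Non-blocking designs inherit the stability argument of [1]. Assume that there are no disturbances and that each process is controllable when sampled with period $p_\ell$. The choice $i=p_\ell$ stays feasible and has the smallest sampling penalty. The optimal value in (1) therefore falls between samples by at least the quadratic cost incurred, and $x_\ell(k)\to0$.

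## III. Arbitrary Initialization Order

The guarantee of [1] does not depend on the order in which the loops start. We first ask whether unequal periods can do better under the same requirement.

Say that a list of positive integers *tiles* if $\mathbb Z$ can be partitioned into residue classes with exactly those moduli. Repetitions are allowed.

**Lemma 2.** Any list of $p-1$ divisors of $p\ge2$, not all equal to $p$, has a sublist that tiles. Consequently, for every $p\ge1$, any list of $p$ divisors of $p$ has a sublist that tiles.

*Proof:* See Appendix B.

**Theorem 1 (Arbitrary order).** Fix any periods and any loop $\ell$. There are an initialization order and a run in which

$$
|\mathcal I_\ell(0)|\le\max\{p_\ell-s+1,\,0\}.
$$

If some period is not a multiple of $p_\ell$, the right side can be replaced by $\max\{p_\ell-s,\,0\}$.

*Proof:* See Appendix C.

**Corollary 1.** Periods that are non-blocking for every initialization order exist if and only if $s\le T$. In that case, the largest availability that can be guaranteed to every loop under every order is $1-(s-1)/T$.

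*Proof:* Apply Theorem 1 to a loop with limit $T$. The common period $T$ attains the bound. ∎

**Remark 2.** By the second part of Theorem 1, equal periods are the only ones that give every loop at least $p_\ell-s+1\ge1$ choices under every order.

## IV. A Bound for All Designs

We now let the designer choose the order. The bound of this section holds even if the designer also assigns the initial reservations.

A *configuration* is a tuple $(S_1,\dots,S_s)$ of pairwise disjoint reservations. Let $E_\ell$ be the union of the classes modulo $p_\ell$ that avoid $S_q$ for all $q\neq\ell$. Let $\mu$ denote the density of a periodic subset of $\mathbb Z$. If loop $\ell$ is sampled in this configuration, then $|\mathcal I_\ell|/p_\ell=\mu(E_\ell)$.

A *move* replaces one reservation $S_\ell$ by a class modulo $p_\ell$ contained in $E_\ell$. Every finite sequence of moves can be carried out by a run, since all loops can keep their reservations until the one to be moved is sampled.

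**Lemma 3.** Draw a configuration uniformly from those reachable by moves from a given configuration. Then, for every loop $q$,

$$
\sum_{\ell\ne q}\mathbb E\,\mu(E_\ell\cap E_q)\le p_q .
$$

*Proof:* See Appendix D.

Let the distinct limits be $\Gamma_1<\dots<\Gamma_K$. The loops with limit $\Gamma_j$ form the group $\mathcal G_j$, of size $s_j$ and load $U_j=s_j/\Gamma_j$. Define

$$
\bar\phi_j=\frac1{s_j}\sum_{\ell\in\mathcal G_j}\phi_\ell,\qquad
\kappa=\sum_{j}\frac1{\Gamma_j}+\sum_{j'<j}\frac{\Gamma_{j'}}{s_j}.
$$

The groups are *widely separated* when $\kappa$ is small. This means that the limits are large and that the size of each group far exceeds the limits of the faster groups.

**Theorem 2 (Spare capacity bound).** For any periods, every configuration can be changed by moves into one that satisfies

$$
\sum_{j=1}^K\frac1{s_j}\sum_{\ell\in\mathcal G_j}\mu(E_\ell)\le1-U+\kappa .
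$$

Hence every non-blocking design satisfies

$$
\sum_{j=1}^K\bar\phi_j\le 1-U+\kappa. \tag{3}
$$

*Proof:* See Appendix E.

**Remark 3.** For $K=1$ the right side of (3) is $1-(s-1)/T$, which the design of [1] attains. There, every loop has access to all of the spare capacity. With $K$ widely separated groups, some group is guaranteed only about a $K$th of it, even if the network is almost idle.

## V. Attaining the Bound

### A. Anchor Loops

The rule (2) does not explicitly confine a loop to a part of the network. Suitable periods have that effect.

**Definition 2.** An *anchored design* has the following form.

1. The first $N$ loops to be initialized, called anchors, have periods $m_1\pi_1,\dots,m_N\pi_N$, in this order. Here $m_1\mid m_2\mid\dots\mid m_N$ and $\sum_h1/m_h=1$. The $\pi_h$ are distinct primes that do not divide $m_N$.
2. The anchors are partitioned into blocks. Each block $H$ has a period $p_H$ that is divisible by $m_h\pi_h$ for every $h\in H$, and by no $\pi_h$ with $h\notin H$.
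3. Every other loop is attached to one block $H$ and has period $p_H$. These loops are initialized in any order.

If $n_H$ loops are attached to $H$, put

$$
\beta_H=\sum_{h\in H}\frac1{m_h}\Big(1-\frac1{\pi_h}\Big)-\frac{n_H-1}{p_H}. \tag{4}
$$

**Lemma 4.** If $\beta_H>0$ for every block, the anchored design is non-blocking, and each loop attached to $H$ has availability at least $\beta_H$. If $H=\{h\}$ and $p_H=m_h\pi_h$, the same bound holds for anchor $h$.

*Proof:* See Appendix F.

### B. Dividing the Spare Capacity

**Theorem 3 (Achievability).** For every positive integer $N$ there is a $T_0(N)$ with the following property. Assume that $T\ge T_0(N)$ and that every group has at least $N$ loops. Let $\theta_1,\dots,\theta_K>3/N$ satisfy $\sum_j\theta_j\le1-U$. Then there is a non-blocking design in which, apart from $N$ anchors, every loop $\ell\in\mathcal G_j$ has

$$
\phi_\ell\ge\theta_j-\frac3N .
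$$

*Proof:* See Appendix G.

**Corollary 2 (Exact trade-off).** Consider a sequence of networks with $K$ fixed, $U\to u<1$, $\kappa\to0$ and $\min_js_j\to\infty$. Let $\theta_1,\dots,\theta_K\ge0$. All but finitely many of the networks can be given non-blocking designs such that $\liminf\bar\phi_j\ge\theta_j$ for every $j$, if and only if

$$
\theta_1+\dots+\theta_K\le1-u .
$$

*Proof:* Necessity follows from (3). For sufficiency, note that $T\to\infty$. Let $N\to\infty$ so slowly that $T\ge T_0(N)$ and $N/\min_js_j\to0$. Apply Theorem 3 with the targets

$$
\frac4N+\theta_j\,\frac{1-U-4K/N}{1-u}.
$$

They are eventually admissible and converge to $\theta_j$. The anchors form a vanishing fraction of each group. ∎

### C. A Guarantee for Every Loop

The anchors in Theorem 3 may be forced to sample periodically. The next design has no exceptional loops and allows groups of any size.

**Theorem 4.** For every $K$ and $\delta\in(0,1)$ there is a $T_1(K,\delta)$ with the following property. If there are at most $K$ distinct limits, $U\le1-\delta$ and $T\ge T_1(K,\delta)$, then some non-blocking design has

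$$
\min_\ell\phi_\ell\ge\frac{\delta}{5K\log_2(4/\delta)} .
$$

*Proof:* See Appendix H.

For fixed $\delta$, the order $1/K$ is optimal by (3). Theorems 2 and 4 also give bounds that depend only on the spread of the limits.

**Corollary 3.** Fix $\delta\in(0,1)$. There are constants $c,C>0$ such that the following holds for every sufficiently large $\rho$ and every $T$ that is sufficiently large in terms of $\rho$ and $\delta$. Among networks with limits in $[T,\rho T]$ and $U\le1-\delta$:

1. every network has a design with $\min_\ell\phi_\ell\ge c/\log\rho$;
2. some network has $\min_\ell\phi_\ell\le C\log\log\rho/\log\rho$ for every design.

*Proof:* See Appendix I.

## VI. Example

Take $4$ fast loops with limit $22$ and $1000$ slow loops with limit $9998$. The load is about $0.28$. A common period supports at most $22$ loops. By Corollary 1, every other choice of periods also blocks under some initialization order.

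A natural choice is the harmonic pair $22$ and $9988=22\cdot454$, with the fast loops initialized first. Suppose that a fast loop has a feasible class besides its own. Some two slow loops lie in the same class modulo $22$, and one of them can move into that feasible class without releasing another. Repeating this leaves the fast loop with $i=22$ as its only choice.

Now use the periods $22=2\cdot11$ and $9998=2\cdot4999$, and initialize one fast and one slow loop before the others. This is an anchored design with $m_1=m_2=2$. By Lemma 4, each fast loop always has at least $8$ of its $22$ waiting times, and each slow loop at least $4000$ of its $9998$. These two fractions sum to within $0.022$ of the bound (3), which covers all designs.

After initialization, the fast loops occupy slots of one parity, so one of the waiting times $2,4,6,8$ is always feasible for each of them. For the integrator with $Q=1$ and $R=0.1$, formula (5) below gives $P^{(8)}\approx3.01$. The harmonic design can force $P^{(22)}\approx6.87$.

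## VII. Conclusions

Under Assumption 1, the common-period condition of [1] is optimal if the initialization order is arbitrary. With a chosen order and large limits, the same algorithm can operate at any fixed load below one. Large groups on widely separated time scales must then divide the spare capacity, and asymptotically every division is possible.

Two gaps remain in the guarantee for the worst single loop. They are the factor $5\log_2(4/\delta)$ between Theorems 2 and 4, and the factor $\log\log\rho$ in Corollary 3. Our bounds count feasible waiting times. The corresponding limits on closed-loop cost remain open.

## Appendix

### A. Proof of Lemma 1

Drop the loop index. Given all earlier samples, a new sample has positive density on $\mathbb R$. It is therefore enough to show that each $i\in\{1,\dots,p\}$ uniquely minimizes $\alpha/i+P^{(i)}x^2$ over $\{1,\dots,p\}$ on a nonempty open set of states. We may assume $p\ge2$.

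Put $r=R+1/6\le1/3$ and $\zeta=P^{(p)}-1/2$, which is positive because $P^{(p)}\ge Q=1$. Use a constant input to steer the state from $1$ to $y$ in $i$ steps. Including the terminal term $P^{(p)}y^2$, the cost is

$$
\tfrac12+a+2by+(a+\zeta)y^2,\qquad a=\frac i3+\frac ri,\quad b=\frac i6-\frac ri .
$$

Minimize over $y$ and use $a^2-b^2=i^2/12+r$. The case $i=p$ gives $\zeta^2=p^2/12+r$, and then

$$
P^{(i)}=P^{(p)}-\frac{p^2-i^2}{12(\zeta+i/3+r/i)} . \tag{5}
$$

Since $r\le1/3$, this is strictly increasing on $[1,p]$.

We next show that $iP^{(i)}$ is strictly convex. By (5), $iP^{(i)}=iP^{(p)}-g(i)/4$, where

$$
g(i)=\frac{i^2(p^2-i^2)}{(i+\lambda_1)(i+\lambda_2)},\qquad \lambda_1+\lambda_2=3\zeta,\quad\lambda_1\lambda_2=3r .
$$

We have $(\lambda_2-\lambda_1)^2=3p^2/4-3r\ge p^2/2$, so we may take $0<\lambda_1<\lambda_2$. Also $\lambda_1^2+\lambda_2^2=3p^2/4+3r$ and $\lambda_1^2\le3r\le1$. Hence $3p^2/4\le\lambda_2^2\le p^2$ and $\lambda_1^2\le4/(3p^2)$. Up to an affine function,

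$$
g(i)=-i^2+\frac{c_1}{i+\lambda_1}-\frac{c_2}{i+\lambda_2},\qquad c_n=\frac{\lambda_n^2(p^2-\lambda_n^2)}{\lambda_2-\lambda_1}.
$$

Here $c_2\ge0$ and $c_1\le4\sqrt2/(3p)<1$. Thus $g''<0$ for $i\ge1$, as required.

Let $\Delta_i=i(i+1)(P^{(i+1)}-P^{(i)})$ for $1\le i<p$. Then $\Delta_1>0$. Moreover, $\Delta_i-\Delta_{i-1}$ is $i$ times the second difference of $iP^{(i)}$, so it is positive. Set $\Delta_0=0$ and $\Delta_p=\infty$. Passing from $i$ to $i+1$ changes the objective by $(x^2\Delta_i-\alpha)/(i(i+1))$. Hence $i$ is the unique minimizer whenever $\Delta_{i-1}<\alpha/x^2<\Delta_i$. ∎

### B. Proof of Lemma 2

The second statement is trivial for $p=1$. For $p\ge2$ it follows from the first, since $p$ copies of $p$ tile. We prove the first statement by induction, using the second for smaller integers.

Let $\pi$ be the least prime factor of $p$. Write $p=ab$, where $a$ is a power of $\pi$ and $\pi\nmid b$. Then $a\ge2$ and $b$ is odd. Call an entry *high* if it is divisible by $a$. Let $\sigma$ be the number of distinct values among the high entries. Let $t$ be the number of other entries, all of which divide $p/\pi$.

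*Case 1: $t\ge\sigma$.* Collect equal high entries into bundles of size $\pi$, leaving at most $(\pi-1)\sigma$ over. Replace each bundle of value $d$ by one entry $d/\pi$. Together with the other $t$ entries, this gives at least

$$
t+\frac{p-1-t-(\pi-1)\sigma}{\pi}\ge\frac{p-1}{\pi}
$$

divisors of $p/\pi$. Their number is an integer, so it is at least $p/\pi$, and a sublist tiles. Split each class modulo $d/\pi$ that came from a bundle into $\pi$ classes modulo $d$. The result is a tiling by original entries.

*Case 2: $t<\sigma$.* Divide the high entries by $a$. This gives a list $\mathcal D$ of at least $ab-\sigma$ divisors of $b$, with $\sigma$ distinct values. It suffices to find $a$ disjoint sublists of $\mathcal D$ that tile. After multiplication by $a$, each of them partitions one class modulo $a$.

Let $d$ be the least entry of $\mathcal D$. If $d=b$, then $\sigma=1$, $t=0$, and every original entry equals $p$, which is excluded. So $b/d\ge3$. The quotients of $b$ by the $\sigma$ values are distinct odd integers, so also $b/d\ge2\sigma-1$. It follows that

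$$
b/d\ge\sigma+1,\qquad \sigma\le(b+1)/2\le2b/3 .
$$

We claim that some tiling sublist has at most $b-\sigma$ entries. If $\mathcal D$ contains $b-b/d$ copies of $b$, take these together with $d$. Otherwise $\mathcal D$ contains fewer than $b-\sigma$ copies of $b$, so more than $b$ of its entries are at most $b/3$. By induction these contain a tiling sublist. Its reciprocals sum to one, so it has at most $b/3\le b-\sigma$ entries. This proves the claim.

At least $(a-1)b$ entries remain after this sublist is removed. By induction they supply the other $a-1$ sublists. ∎

### C. Proof of Theorem 1

Write $p=p_\ell$. Suppose first that $p$ divides every period. Initialize $\min\{s-1,p\}$ other loops inside distinct classes modulo $p$, and then initialize loop $\ell$. This gives the first bound.

Otherwise, the numbers $d_q=\gcd(p,p_q)$, $q\ne\ell$, are not all equal to $p$. If $s\ge p$, keep $p-1$ of them, including one smaller than $p$. If $s<p$, add $p-s$ dummy entries equal to $p$. By Lemma 2, a sublist gives a partition of $\mathbb Z$ into residue classes, which we call tiles.

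Initialize first the loops whose entries are used. Let each such loop $q$ reserve a class modulo $p_q$ inside its tile. These reservations are disjoint, so the choices are feasible. Initialize loop $\ell$ next.

Every class modulo $p$ lies in one tile. If that tile belongs to loop $q$, the class is congruent to $S_q$ modulo $\gcd(p,p_q)$ and therefore meets $S_q$. Only dummy tiles can be feasible for loop $\ell$. Each is a single class modulo $p$, and there are at most $\max\{p-s,0\}$ of them. ∎

### D. Proof of Lemma 3

The set $E_\ell$ does not depend on $S_\ell$, and the set of reachable configurations is closed under moves. Given all other reservations, $S_\ell$ is therefore uniform among the classes modulo $p_\ell$ in $E_\ell$.

Fix $q$. For $\ell\ne q$, let $F_\ell$ be the union of the classes modulo $p_q$ that avoid $S_h$ for all $h\notin\{\ell,q\}$. Then $F_\ell\supseteq E_q$, and $F_\ell$ does not depend on $S_\ell$. The classes in $E_\ell$ that meet $F_\ell$ cover $E_\ell\cap F_\ell$. Hence

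$$
\Pr\{S_\ell\cap F_\ell\ne\emptyset\mid S_h,\ h\ne\ell\}\ge\frac{\mu(E_\ell\cap F_\ell)}{\mu(E_\ell)}\ge\mu(E_\ell\cap F_\ell).
$$

Taking expectations gives

$$
\Pr\{S_\ell\cap F_\ell\ne\emptyset\}\ge\mathbb E\,\mu(E_\ell\cap E_q). \tag{6}
$$

If $S_\ell$ meets $F_\ell$, then some class modulo $p_q$ meets $S_\ell$ and no $S_h$ with $h\notin\{\ell,q\}$. A given class has this property for at most one $\ell$. In every configuration, at most $p_q$ of the events in (6) therefore occur. Summing (6) over $\ell\ne q$ proves the lemma. ∎

### E. Proof of Theorem 2

Draw a configuration as in Lemma 3. Independently, select a uniformly random loop $\ell_j$ from each group. The union of the sets $E_{\ell_j}$ avoids the reservations of all unselected loops. These reservations are disjoint and have densities $1/p_q\ge1/\gamma_q$. Thus

$$
\sum_j\mu(E_{\ell_j})-\sum_{j'<j}\mu(E_{\ell_{j'}}\cap E_{\ell_j})
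\le\mu\Big(\bigcup_jE_{\ell_j}\Big)\le1-U+\sum_j\frac1{\Gamma_j}.
$$

For $j'<j$, condition on $\ell_{j'}=q$ and average over $\ell_j$. Since $p_q\le\Gamma_{j'}$, Lemma 3 gives

$$
\mathbb E\,\mu(E_{\ell_{j'}}\cap E_{\ell_j})\le\Gamma_{j'}/s_j .
$$

Consequently,

$$
\mathbb E\sum_j\frac1{s_j}\sum_{\ell\in\mathcal G_j}\mu(E_\ell)\le1-U+\kappa,
$$

and some reachable configuration satisfies the same inequality. A run can reach it and keep it until every loop has been sampled. Hence $\phi_\ell\le\mu(E_\ell)$ for all $\ell$ in that configuration, which gives (3). ∎

### F. Proof of Lemma 4

Let the *cell* $C_h$ be the class modulo $m_h$ that contains the reservation $S_h$ of anchor $h$. We use the following fact.

> If $\pi_h\nmid p$, every class modulo $p$ that meets $C_h$ also meets $S_h$.

Indeed, its intersection with $C_h$ is a class modulo $\operatorname{lcm}(p,m_h)$. This modulus is coprime to $\pi_h$, so the intersection contains every residue modulo $\pi_h$.

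Consider the initialization of anchor $h$. The earlier cells are unions of classes modulo $m_h$, with total density at most $1-1/m_h$. So a whole class modulo $m_h$ is free, and at least a fraction $1/m_h$ of the waiting times is feasible. By the fact, any feasible choice avoids the earlier cells. Since their moduli divide $m_h$, the new cell $C_h$ avoids them too. When all anchors have been placed, the cells are disjoint and have total density one, so they partition $\mathbb Z$.

Whenever anchor $h$ moves, it must avoid all other cells. It therefore stays in $C_h$, and the cells never change. By the fact again, only anchor $h$ and the loops attached to its block can reserve slots in $C_h$.

For a block $H$, the set $\bigcup_{h\in H}(C_h\setminus S_h)$ is a union of classes modulo $p_H$. Its density is the sum in (4). For a loop attached to $H$, at most $n_H-1$ of these classes are held by other loops, and the rest are feasible. This gives the bound $\beta_H>0$, both at initialization and afterwards.

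Finally, let $H=\{h\}$ and $p_H=m_h\pi_h$. At most $n_H$ of the $\pi_h$ classes in $C_h$ are held by loops other than the anchor. The anchor's availability is thus at least $1/m_h-n_H/p_H=\beta_H$. ∎

### G. Proof of Theorem 3

Fix distinct primes $\pi_1,\dots,\pi_N>N$ with product $\Pi$. Put $T_0(N)=N(N+1)\Pi^2$ and $m_h=N$ for all $h$.

Since $\sum_j(U_j+\theta_j)\le1$, there are integers $a_j\ge\lfloor N(U_j+\theta_j)\rfloor\ge1$ with $\sum_ja_j=N$. Take $a_j$ loops from $\mathcal G_j$ as the anchors of a block $H_j$, and attach the rest of $\mathcal G_j$ to that block. The anchor periods $N\pi_h$ are at most $T$.

Let $\Pi_j=\prod_{h\in H_j}\pi_h$. Choose $p_{H_j}$ as the largest number of the form $N\Pi_jc$, with $c\equiv1\pmod\Pi$, that does not exceed $\Gamma_j$. It has the divisibility properties required by Definition 2. Also $p_{H_j}>\Gamma_j-N\Pi^2$, so $\Gamma_j/p_{H_j}\le1+1/N$. By (4),

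$$
\beta_{H_j}\ge\frac{a_j}N\Big(1-\frac1N\Big)-U_j\Big(1+\frac1N\Big)\ge\frac{a_j}N-U_j-\frac2N\ge\theta_j-\frac3N>0 .
$$

Lemma 4 completes the proof. ∎

### H. Proof of Theorem 4

Put $\Lambda=\log_2(4/\delta)\ge2$ and $\eta=\delta/(4K\Lambda)$. Let $M$ be the power of two in $[2K/\delta,\,4K/\delta)$, so that $1/M>\eta$. For each group define

$$
a_j=\Big\lceil M\,\frac{U_j+\delta/(4K)}{1-\delta/4}\Big\rceil,\qquad z_j=\frac{Ka_j}{M}.
$$

Then

$$
\sum_j\frac{a_j}M\le\frac{1-3\delta/4}{1-\delta/4}+\frac KM\le1,\qquad
\frac{a_j}M-U_j\ge\eta\Lambda(1+z_j).
$$

The number of ones in the binary expansion of $a_j$ is at most

$$
\log_2(1+a_j)\le\Lambda+\log_2(1+z_j)\le\Lambda(1+z_j).
$$

Thus $a_j/M$ is a sum of terms $1/m$, with each $m\le M$ a power of two, and these terms satisfy $\sum(1/m-\eta)\ge U_j$.

Divide $\mathcal G_j$ into teams, one for each term, with at most $\lceil(1/m-\eta)\Gamma_j\rceil$ loops in the team for $m$. Discard empty teams. A team of size $\nu$ satisfies

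$$
\frac{\nu-1}{\Gamma_j}\le\frac1m-\eta. \tag{7}
$$

There are at most $M$ teams in all, and $\sum1/m\le1$ over the teams. While this sum is below one, halve a largest $m$. The sum is a multiple of that $1/m$, so it cannot pass one, and (7) remains true. We may therefore assume $\sum1/m=1$.

By the prime number theorem, once $T$ is large in terms of $K$ and $\delta$, we can give the teams distinct odd primes $\pi$ with

$$
\frac{\Gamma_j}{1+\eta/5}\le m\pi\le\Gamma_j .
$$

Give all members of a team the period $m\pi$. Make one member an anchor, forming a block by itself, and attach the others to it. Initialize the anchors first, in order of nondecreasing $m$. This is an anchored design. By (4) and (7),

$$
\beta_H=\frac1m-\frac{\nu-1}{m\pi}\ge\frac1m-\Big(1+\frac\eta5\Big)\Big(\frac1m-\eta\Big)\ge\frac{4\eta}5=\frac{\delta}{5K\Lambda}.
$$

By Lemma 4, this bounds the availability of every loop, including the anchors. ∎

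### I. Proof of Corollary 3

For part 1, lower each limit to the largest number $\lceil T(1+\delta/2)^n\rceil$, $n\ge0$, that does not exceed it. The load becomes at most $(1-\delta)(1+\delta/2)\le1-\delta/2$. At most $1+\log\rho/\log(1+\delta/2)$ distinct limits remain. Theorem 4, applied with $\delta/2$, gives the claim.

For part 2, put $u=1-\delta$. Let $K\ge2$ be the largest integer with $K^{2K}\le\rho$, so that $K\sim\log\rho/(2\log\log\rho)$. For $T\ge K/u$ and $1\le j\le K$, take

$$
\Gamma_j=TK^{2(j-1)},\qquad s_j=\Big\lfloor\frac{u\Gamma_j}{K}\Big\rfloor\ge\frac{u\Gamma_j}{2K}.
$$

The limits lie in $[T,\rho T]$, and $U\le u$. Since $\sum_{j'<j}\Gamma_{j'}\le2\Gamma_j/K^2$, we have $\kappa\le1+4/u$. By (3), every design satisfies $\min_\ell\phi_\ell\le(2+4/u)/K$. ∎
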